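\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Xt}{\tilde{\mathcal X}}
\newcommand{\LL}{\mathbb L}
\newcommand{\Res}{\mathcal R}
\newcommand{\g}{\mathfrak g}
\newcommand{\ea}{\mathsf a}
\newcommand{\eb}{\mathsf b}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1:}}

\title{Sharp basins of attraction and convergence rates for Riemannian conic particle descent on Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

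\begin{document}
\maketitle

\begin{abstract}
We study Riemannian Conic Particle Gradient Descent (CPGD) for the Beurling-LASSO with regularization parameter $\kappa$, applied to Gaussian mixtures with unknown diagonal covariances. Under a non-degeneracy condition, Giard, De Castro, Denis and Marteau proved that an initial optimality gap of order $\kappa^{12}$ contracts by a factor $1-c\kappa^6$ per iteration. We strengthen this result in two ways, for the same algorithm and under the same condition. First, we find the best exponents for guarantees that are uniform in the number of particles. A gap of order $\kappa^{\ea}$ contracts by a factor $1-c\kappa^{\eb}$ whenever $\ea\ge 3/2$ and $\eb\ge\max\{1,3-\ea\}$, and in every dimension $d\ge3$ no other pair is possible. Second, for each fixed number of particles, we prove convergence from a sublevel set whose height does not depend on $\kappa$. From there, accuracy $\epsilon$ is reached in $O(\kappa^{-3/2}+\kappa^{-1}\ln(1/\epsilon))$ iterations. The factor $\kappa^{-1}$ is optimal as soon as the model is overparameterized.
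\end{abstract}

\section{Introduction}
This paper asks how close to the solution a particle method for the Beurling-LASSO (BLASSO) has to start, and how fast it then converges, when the regularization is small.

\paragraph{The Beurling-LASSO for Gaussian mixtures}
Given an observation $y$ in a Hilbert space $\LL$ and a linear operator $\Psi$, the BLASSO \cite{DG,DP} minimizes
\begin{equation}\label{eq:P}\tag{$\mathcal P_\kappa$}
J(\mu)=\tfrac12\|\Psi\mu-y\|^2+\kappa\|\mu\|_{\rm TV}
\end{equation}
over nonnegative measures on a compact set $\X$. In \cite{GDM}, a point of $\X$ encodes the mean and the diagonal covariance of a Gaussian distribution, and the minimizer $\mu^\star$ estimates a mixture with an unknown number of components. With $n$ observations, $\kappa$ is of order $n^{-1/2}$. Every power of $\kappa$ in an optimization guarantee is thus a power of the sample size.

\paragraph{Conic Particle Gradient Descent}
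CPGD \cite{Chizat} restricts $J$ to measures with $p$ atoms, and updates their weights and positions by gradient steps. Giard, De Castro, Denis and Marteau \cite{GDDM} move the positions along Fisher-Rao geodesics. Write $E_k=J(\mu^k)-J(\mu^\star)$ for the gap of the $k$th iterate. Their main theorem states that, for a non-degenerate solution and small step sizes $\alpha,\beta$,
\begin{equation}\label{eq:form}
E_1\le J_0\kappa^{\ea}\quad\Longrightarrow\quad E_k\le\big(1-R_0\min\{\alpha,\beta\}\kappa^{\eb}\big)^{k-1}E_1\,,
\end{equation}
with $(\ea,\eb)=(12,6)$. They note that these exponents are not optimized. We determine the optimal ones, and show that the basin stops shrinking with $\kappa$ if its height may depend on $p$.

\paragraph{Related works}
Local exponential convergence of CPGD goes back to Chizat \cite{Chizat}, whose proof is adapted in \cite{GDDM}. The local expansion in \cite{Chizat} already points to an asymptotic rate proportional to the regularization in the overparameterized case. Global guarantees are available with a dense initialization \cite{Chizat}, or when particles are created and removed \cite{FSP}. For the likelihood of location mixtures, \cite{WJL} proves that a related descent converges, by means of an analytic gradient inequality.

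Another line of work bounds the gradient from below by testing it against a direction that pulls the particles towards the true atoms. We borrow this idea from the study of two-layer networks by Zhou, Ge and Jin \cite{ZGJ} and by Zhou and Ge \cite{ZG}. The latter treats a regularized problem, for gaps between $\kappa^2$ and $\kappa^{9/5}$ in our notation. Unregularized overparameterized mixtures are analyzed in \cite{ZXFD,WCF}, with identity covariances.

Unknown variances change the picture. Gaussian densities solve the heat equation, so spreading a cluster of means can be compensated by lowering the variances. The statistical consequences are studied in \cite{HN} for finite mixtures and in \cite{NN} for infinite ones. Here, this degeneracy is both the main obstacle to a basin independent of $\kappa$ and the source of our counterexamples.

\paragraph{Outline of the paper and main results}
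Section~\ref{sec:problem} describes the problem and the algorithm. Section~\ref{sec:theory} establishes the guarantees below, displayed for fixed step sizes, together with lower bounds.
\begin{center}
\begin{tabular}{lll}
\toprule
 & initial gap & contraction factor\\
\midrule
\cite{GDDM} & $J_0\kappa^{12}$ & $1-c\kappa^6$\\
Theorem~\ref{th:uniform} & $J_0\kappa^{\ea}$, $\ \frac32\le\ea\le2$ & $1-c\kappa^{3-\ea}$ (optimal for $d\ge3$)\\
Theorem~\ref{th:fixedp} & $J_p$, independent of $\kappa$ & $1-c\kappa^{3/2}$, and $1-c\kappa$ after $O(\kappa^{-3/2})$ steps\\
\bottomrule
\end{tabular}
\end{center}
Section~\ref{sec:discussion} lists open problems. The proofs are gathered in the appendix.

\section{Optimization problem}\label{sec:problem}
\subsection{Framework}
\paragraph{Functional framework}
We use the setting of \cite{GDDM}, with the variances rather than the standard deviations as coordinates. Fix $\tau>0$ and let $\lambda$ be the density of $\mathcal N(0,\tau^2I_d)$. The space $\LL$ is the RKHS of $\lambda$, with norm
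\[
\|f\|^2=(2\pi)^{-d}\int_{\R^d}|\hat f(\xi)|^2e^{\tau^2|\xi|^2/2}\dd\xi\,.
\]
For $x=(t,v)\in\R^d\times(0,\infty)^d$, let $\varphi_x\in\LL$ be the density of $\mathcal N(t,\operatorname{diag}(v)+\tau^2I_d)$. The map $x\mapsto\varphi_x$ is smooth, and
\begin{equation}\label{eq:heat}
\partial_{v_l}\varphi_x=\tfrac12\partial_{t_l}^2\varphi_x\,,\qquad
\ip{\varphi_x}{\varphi_{x'}}=\prod_{l=1}^d\frac{\exp\big(-\frac{(t_l-t_l')^2}{2(v_l+v_l'+\tau^2)}\big)}{\sqrt{2\pi(v_l+v_l'+\tau^2)}}\,.
\end{equation}
We set $W(x)=\|\varphi_x\|$ and $\Psi\mu=\int\varphi_x\,W(x)^{-1}\dd\mu(x)$. Finally, $\X$ is a compact subset of $\R^d\times(0,\infty)^d$, and $\Xt$ is a compact subset of its interior.

\paragraph{Geometry}
The Fisher-Rao metric is the pullback of the metric of $\LL$ by $x\mapsto\Psi\delta_x$, namely
\[
\g=\sum_{l=1}^d\Big(\frac{\mathrm dt_l^2}{2v_l+\tau^2}+\frac{\mathrm dv_l^2}{2(2v_l+\tau^2)^2}\Big)\,.
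\]
Its norm, gradient and exponential map are denoted by $\|\cdot\|_x$, $\nabla^\g$ and $\exp_x$. The symbols $|\cdot|$, $\nabla$ and $B(x,r)$ refer to the Euclidean norm, gradient and closed balls.

\subsection{Optimization procedure}
The first variation of $J$ is $J'_\mu(x)=\ip{\Psi\delta_x}{\Psi\mu-y}+\kappa$. Starting from $\mu^1=\sum_{i=1}^p\omega_i^1\delta_{x_i^1}$, with $\omega_i^1>0$ and $x_i^1\in\X$, Algorithm~2 of \cite{GDDM} computes $\mu^k=\sum_i\omega_i^k\delta_{x_i^k}$ by
\begin{equation}\label{eq:alg}\tag{CPGD}
\omega_i^{k+1}=\omega_i^ke^{-\alpha J'_{\mu^k}(x_i^k)}\,,\qquad
x_i^{k+1}=\begin{cases}\exp_{x_i^k}\big(-\beta\nabla^\g J'_{\mu^k}(x_i^k)\big)&\text{if }x_i^k\in\Xt,\\ x_i^k&\text{otherwise.}\end{cases}
\end{equation}
Particles outside $\Xt$ are called \emph{frozen}. The update is intrinsic, so our choice of coordinates does not affect it.

\section{Theoretical analysis of the algorithm}\label{sec:theory}
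\subsection{Exponential local convergence}

\paragraph{Non-degeneracy of the solution}
Exponents of $\kappa$ are meaningful only if the remaining constants stay bounded as $\kappa\to0$. We therefore state non-degeneracy in quantitative form, with parameters $s\ge1$ and $\varepsilon\in(0,1)$.

\begin{assumption}\label{as}
We have $0<\kappa\le1$, and there is a measure $\mu^\star=\sum_{j=1}^s\omega_j^\star\delta_{x_j^\star}$ such that, with
\[
q=\frac{y-\Psi\mu^\star}{\kappa}\,,\qquad\eta^\star(x)=\ip{\Psi\delta_x}{q}\,,\qquad D(x)=\min_j|x-x_j^\star|\,,
\]
\begin{enumerate}
\item $\varepsilon\le\omega_j^\star\le1/\varepsilon$, and the balls $B(x_j^\star,\varepsilon)$ are disjoint and contained in $\Xt$;
\item $\|q\|\le1/\varepsilon$;
\item $\eta^\star(x_j^\star)=1$ for all $j$, and $1-\eta^\star\ge\varepsilon D^2$ on $\X$.
\end{enumerate}
\end{assumption}

Expanding the square in \eqref{eq:P} gives
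\begin{equation}\label{eq:gap}
E(\mu):=J(\mu)-J(\mu^\star)=\kappa\int(1-\eta^\star)\dd\mu+\tfrac12\|\Psi(\mu-\mu^\star)\|^2\,,
\end{equation}
so $\mu^\star$ solves \eqref{eq:P}. A constant is called \emph{structural} if it depends only on $d,\tau,\X,\Xt,s,\varepsilon$. In particular, it does not depend on $\kappa$, $y$, $p$ or the initialization.

The hypothesis of \cite[Section 3.2]{GDDM} asks, among other things, that the atoms be interior to $\Xt$, that $\eta^\star<1$ away from them, and that the Hessian of $\eta^\star$ be negative definite at each of them. By compactness, it implies Assumption~\ref{as}. Since the translates of a Gaussian span a dense subspace of $\LL$, the function $\eta^\star$ determines $q$. The resulting $\varepsilon$ thus depends only on $\mu^\star,\eta^\star,\X,\Xt,\tau$, all of which also enter the constants of \cite{GDDM}.

\paragraph{Descent property}
The next lemma is a version of the descent property of \cite{Chizat,GDDM}. A short proof is included in Appendix~\ref{app:tech}.

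\begin{lemma}\label{lem:descent}
There is a structural $\bar\alpha\in(0,1]$ such that, under Assumption~\ref{as}, if $E_1\le1$ and $0<\alpha,\beta\le\bar\alpha$, the iterates are well defined, stay in $\X$, and satisfy
\[
E_{k+1}\le E_k-\frac\alpha2\int_\X|J'_{\mu^k}|^2\dd\mu^k-\frac\beta2\int_{\Xt}\|\nabla^\g J'_{\mu^k}\|_x^2\dd\mu^k\,.
\]
\end{lemma}

From now on, $0<\alpha,\beta\le\bar\alpha$ and $\rho=\min\{\alpha,\beta\}$.

\paragraph{Convergence guarantees}
Our first theorem has the form \eqref{eq:form}. It is proved in Appendix~\ref{app:uniform}.

\begin{theorem}[Convergence, uniformly in the number of particles]\label{th:uniform}
There are structural constants $J_0,R_0\in(0,1)$ for which the following holds under Assumption~\ref{as}.
\step{Initialization} Let $p$ be arbitrary, let $\ea\ge3/2$, and suppose that $E_1\le J_0\kappa^{\ea}$.
\step{Convergence} For all $k\ge1$,
\[
E_k\le\big(1-R_0\,\rho\,\kappa^{\max\{1,\,3-\ea\}}\big)^{k-1}E_1\,.
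\]
\end{theorem}

The pair $(12,6)$ can therefore be replaced by $(2,1)$, by $(\frac32,\frac32)$, or by any point of the segment between them. The second theorem, proved in Appendix~\ref{app:fixedp}, removes $\kappa$ from the condition on the initialization.

\begin{theorem}[A basin that does not depend on $\kappa$]\label{th:fixedp}
There is a structural $R_1\in(0,1)$ and, for each $p\ge1$, a constant $J_p\in(0,1]$ depending only on $p,d,\tau,\X,\Xt,s,\varepsilon$, for which the following holds under Assumption~\ref{as}.
\step{Initialization} Suppose that $\mu^1$ has at most $p$ particles and that $E_1\le J_p$.
\step{Convergence} For all $k\ge1$,
\begin{equation}\label{eq:fp1}
E_k\le\min\Big\{\frac{E_1}{1+R_1\rho E_1(k-1)}\,,\ \big(1-R_1\rho\kappa^{3/2}\big)^{k-1}E_1\Big\}\,.
\end{equation}
Moreover, with $k_0=1+2\lceil(R_1\rho\kappa^{3/2})^{-1}\rceil$,
\begin{equation}\label{eq:fp2}
E_k\le\kappa^2(1-R_1\rho\kappa)^{k-k_0}\qquad\text{for all }k\ge k_0\,.
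\end{equation}
\end{theorem}

Only the height $J_p$ depends on $p$. The step sizes and the rates do not, and the first bound in \eqref{eq:fp1} does not involve $\kappa$ either.

\paragraph{Checking the non-degeneracy assumption}
Consider a target $\mu^0=\sum_{j=1}^s\omega_j^0\delta_{x_j^0}$ with positive weights and distinct atoms in the interior of $\Xt$. Let $q^0\in\LL$ have minimal norm among the elements for which $\eta^0(x)=\ip{\Psi\delta_x}{q^0}$ has value $1$ and zero gradient at every $x_j^0$. The \emph{non-degenerate source condition} (NDSC) of \cite{DP} requires that $\eta^0<1$ elsewhere on $\X$, and that $\nabla^2\eta^0(x_j^0)$ be negative definite for all $j$. It holds under the separation condition of \cite{GDDM}; see \cite[Appendix E]{GDDM} and \cite[Lemma K.1]{GDM}. The implicit function argument of \cite{DP}, recalled in Appendix~\ref{app:stat}, shows that one value of $\varepsilon$ then serves for all small $\kappa$.

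\begin{proposition}\label{prop:stat}
Suppose that $\mu^0$ satisfies the NDSC. There are $\kappa_0,\gamma_0,\varepsilon>0$, depending only on $\mu^0,\tau,\X,\Xt$, such that Assumption~\ref{as} holds with parameters $(s,\varepsilon)$ whenever $0<\kappa\le\kappa_0$ and $\|y-\Psi\mu^0\|\le\gamma_0\kappa$.
\end{proposition}

\begin{remark}[Dependence on the sample size]
If $X_1,\dots,X_n$ are drawn independently from the mixture encoded by $\mu^0$ and $y=\frac1n\sum_i\lambda(\cdot-X_i)$, then $\mathbb E\|y-\Psi\mu^0\|^2\le\lambda(0)/n$. For large $n$, Proposition~\ref{prop:stat} thus applies at any prescribed confidence level with $\kappa$ a suitable multiple of $n^{-1/2}$. The exponents $(12,6)$ ask for an initial gap of order $n^{-6}$ and give accuracy $\epsilon$ in $O(n^3\ln(1/\epsilon))$ iterations. Theorem~\ref{th:fixedp} starts from a gap independent of $n$ and needs $O(n^{3/4}+n^{1/2}\ln(1/\epsilon))$ iterations.
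\end{remark}

\subsection{Optimality of the exponents}
The results of this subsection are proved in Appendix~\ref{app:lower}. Two obstructions are present in every problem and every dimension.

\begin{proposition}\label{prop:lower}
There are structural constants $c,C>0$ such that, under Assumption~\ref{as}:
\begin{enumerate}
\item if $\mu^1$ has more than $s$ distinct atoms and $E_1\le\kappa^2$, then $\liminf_kE_k^{1/k}\ge e^{-C\max\{\alpha,\beta\}\kappa}$;
\item some initialization with finitely many particles satisfies $c\kappa\le E_k\le C\kappa$ for all $k$, provided that $C\kappa\le1$.
\end{enumerate}
\end{proposition}

By the first item, the power of $\kappa$ in the contraction factor of \eqref{eq:fp2} is optimal. By the second, $J_p$ cannot be chosen independently of $p$.

The sharp obstruction already occurs for a single Gaussian. Let $d\ge3$. Suppose that $\X$ and $\Xt$ are invariant under permutations of the pairs $(t_1,v_1)$, $(t_2,v_2)$, $(t_3,v_3)$, and that $x^0=(0,v^0)$ is interior to $\Xt$, where $v^0$ has equal entries. Take
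\begin{equation}\label{eq:example}
y=\varphi_{x^0}+\kappa\Psi\delta_{x^0}\,,\qquad\mu^\star=W(x^0)\delta_{x^0}\,.
\end{equation}
Then $1-\eta^\star(x)=\frac12\|\Psi\delta_x-\Psi\delta_{x^0}\|^2$, and $x\mapsto\Psi\delta_x$ is an injective immersion. So Assumption~\ref{as} holds with $s=1$, and none of $\mu^\star,\eta^\star,\varepsilon$ depends on $\kappa$.

\begin{theorem}[Trapped and slow trajectories]\label{th:lower}
Consider the problem \eqref{eq:example} and fix $\ea\in[\frac32,2)$. For every small enough $\kappa$, there is an initialization with finitely many particles such that $E_1\le\kappa^{\ea}\ln^{21}(1/\kappa)$ and
\[
E_k\ge\kappa^{\ea}\qquad\begin{cases}\text{for all }k\ge1&\text{if }\ea=\frac32,\\[2pt] \text{for all }k\le\dfrac{\kappa^{\ea-3}}{\alpha\ln^{21}(1/\kappa)}&\text{if }\ea>\frac32.\end{cases}
\]
\end{theorem}

Call $(\ea,\eb)\in[0,\infty)^2$ \emph{admissible in dimension $d$} if, for all $\tau,\X,\Xt,s,\varepsilon$ and all $\alpha,\beta\in(0,\bar\alpha]$, there are $c,C>0$ independent of $\kappa,y,p$ such that, under Assumption~\ref{as}, the condition $E_1\le c\kappa^{\ea}$ implies $E_k\le Ce^{-c\kappa^{\eb}k}E_1$ for all $k$.

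\begin{corollary}\label{cor}
For $d\ge3$, the pair $(\ea,\eb)$ is admissible if and only if $\ea\ge\frac32$ and $\eb\ge\max\{1,3-\ea\}$.
\end{corollary}

\paragraph{Positioning relative to \cite{Chizat,GDDM}}
These works expand the squared gradient around $\mu^\star$. In \cite{GDDM}, absorbing the error terms leads to near regions of radius $O(\kappa)$, and powers of this radius produce the exponents $12$ and $6$. We instead pair the gradient with a direction, so that only linear expressions have to be expanded, and we adapt the radius to the current gap. By Theorem~\ref{th:lower}, no argument that ignores $p$ can go beyond $\kappa^{3/2}$. Theorem~\ref{th:fixedp} uses the finiteness of $p$ through two tools of real algebraic geometry: Bautin's use of Noetherianity to control a family of power series by finitely many coefficients (see \cite{BY}), and Milnor's use of curve selection to compare the gradients of two nonnegative polynomials \cite[\S3]{Milnor}.

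\section{Discussion and open problems}\label{sec:discussion}
\paragraph{A fixed number of particles}
Our guarantees remain local. The height $J_p$ comes from a compactness argument, and we have no explicit lower bound on it. We also do not know whether the initial phase of length $O(\kappa^{-3/2})$ can be shortened for fixed $p$, since the number of particles in Theorem~\ref{th:lower} is allowed to grow as $\kappa\to0$.

\paragraph{Scope of the lower bounds}
Theorem~\ref{th:lower} concerns the worst case for \eqref{eq:alg}. It uses three coordinates, frozen particles and an exactly symmetric initialization. For $d\le2$, Proposition~\ref{prop:lower} shows that $\ea\ge1$ and $\eb\ge1$ are necessary, but the exact admissible set is open. So is its analogue for randomly perturbed initializations, or for other treatments of the boundary.

\appendix
\section{Technical lemmas and definitions}\label{app:tech}
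Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and structural. They may change from line to line.

\subsection{Two properties of the Gaussian family}
\begin{lemma}[Linear independence]\label{lem:indep}
For distinct points $x_1,\dots,x_m$, the functions $\partial_t^n\varphi_{x_i}$ with $n\in\mathbb N^d$ and $i\le m$ are linearly independent. By \eqref{eq:heat}, so are the functions $\varphi_{x_i},\partial_{t_l}\varphi_{x_i},\partial_{v_l}\varphi_{x_i}$.
\end{lemma}
\begin{proof}
This is classical. The Fourier transform of a linear relation reads $\sum_iP_ie^{Q_i}=0$, with polynomials $P_i,Q_i$ and nonconstant differences $Q_i-Q_{i'}$ for $i\ne i'$. Choose a direction $e$ such that $\partial_e(Q_i-Q_1)\not\equiv0$ for all $i\ge2$. Divide by $e^{Q_1}$ and apply $\partial_e$ until $P_1$ disappears. Each differentiation replaces $P_i$ by $\partial_eP_i+P_i\,\partial_e(Q_i-Q_1)$, and this operation is injective, by comparison of degrees. Induction on $m$ gives $P_i=0$ for $i\ge2$, and then $P_1=0$.
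\end{proof}

\begin{lemma}[Representation by frozen particles]\label{lem:exit}
Let $x\in\Xt$ and $l\le d$. Then $\varphi_x$ lies in the closed convex hull of the $\varphi_{x'}$, where $x'\in\X\setminus\Xt$ differs from $x$ only in the coordinates $(t_l,v_l)$.
\end{lemma}
\begin{proof}
Choose an open set $\Omega\supset\Xt$ with closure in $\X$. Let $X_u=x+(B_ue_l,-ue_l)$, where $B$ is a standard real Brownian motion. The exit time $T$ of $X$ from $\Omega$ is bounded, because $v_l$ decreases at unit speed. By It\^o's formula and \eqref{eq:heat}, $\ip{\varphi_{X_{u\wedge T}}}{f}$ is a bounded martingale for every $f\in\LL$. Hence $\varphi_x=\mathbb E\varphi_{X_T}$, and $X_T\in\partial\Omega\subset\X\setminus\Xt$.
\end{proof}

\subsection{Controls derived from the optimality gap}
Let $\mu=\sum_i\omega_i\delta_{x_i}$ and $E=E(\mu)$. We pass to the mixing measures
\[
\nu=\mu/W=\sum_ia_i\delta_{x_i}\,,\qquad\nu^\star=\mu^\star/W=\sum_ja_j^\star\delta_{x_j^\star}\,,
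\]
so that $c\le a_j^\star\le C$. We write $B_j(r)=B(x_j^\star,r)$ and
\begin{gather*}
\Res=\int\varphi_x\dd(\nu-\nu^\star)\,,\qquad U=W(1-\eta^\star)\,,\qquad F(x)=W(x)J'_\mu(x)=\kappa U(x)+\ip{\varphi_x}{\Res}\,,\\
S=\int D^2\dd\nu\,,\qquad G=\int_\X|J'_\mu|^2\dd\mu+\int_{\Xt}\|\nabla^\g J'_\mu\|_x^2\dd\mu\,.
\end{gather*}
Then \eqref{eq:gap} becomes $E=\kappa\int U\dd\nu+\frac12\|\Res\|^2$. Norms in $C^3$ are taken on a fixed compact convex neighborhood of $\X$ in $\R^d\times(0,\infty)^d$. The kernel in \eqref{eq:heat} is bounded below on $\X^2$, so every nonnegative measure $\nu'$ on $\X$ satisfies
\begin{equation}\label{eq:mass}
\nu'(\X)\le C\Big\|\int\varphi_x\dd\nu'\Big\|\,.
\end{equation}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as}, $cD^2\le U\le CD^2$ on $\X$, and there is a structural $r_0\in(0,\varepsilon]$ such that
\begin{equation}\label{eq:radial}
z\cdot\nabla U(x)\ge\tfrac32U(x)\quad\text{and}\quad|z|\,|\nabla U(x)|\le CU(x)\qquad\text{for }x=x_j^\star+z,\ |z|\le r_0\,.
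\end{equation}
If moreover $E\le1$, then $\nu(\X)\le C$ and
\begin{gather}
\|\Res\|\le\sqrt{2E}\,,\qquad S\le CE/\kappa\,,\qquad\|F\|_{C^3}+\|J'_\mu\|_{C^3}\le C(\kappa+\sqrt E)\,,\label{eq:apriori}\\
|\nu(B_j(r_0))-a_j^\star|+\Big|\int_{B_j(r_0)}(x-x_j^\star)\dd\nu\Big|\le C(\sqrt E+S)\,,\label{eq:moments}\\
\int_\X F^2\dd\nu+\int_{\Xt}|\nabla F|^2\dd\nu\le CG\,.\label{eq:FG}
\end{gather}
\end{lemma}
\begin{proof}
The function $U(x)=W(x)-\ip{\varphi_x}{q}$ is bounded in $C^3$, satisfies $U\ge cD^2$, and vanishes together with its gradient at the interior minima $x_j^\star$. Thus $U\le CD^2$, $|\nabla U(x)|\le C|z|$ and $z\cdot\nabla U(x)=2U(x)+O(|z|^3)$, which gives \eqref{eq:radial}. The bounds \eqref{eq:apriori} follow from the expressions of $E$ and $F$, and the mass bound from \eqref{eq:mass}. The mass outside the balls $B_j(r_0)$ is at most $S/r_0^2$, so Taylor's formula gives
\[
\Res=\sum_j\Big[\big(\nu(B_j(r_0))-a_j^\star\big)\varphi_{x_j^\star}+\Big(\int_{B_j(r_0)}(x-x_j^\star)\dd\nu\Big)\cdot\nabla\varphi_{x_j^\star}\Big]+O(S)\,.
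\]
By Lemma~\ref{lem:indep}, the Gram matrix of $(\varphi_{x_j^\star},\nabla\varphi_{x_j^\star})_j$ is invertible, uniformly over the compact set of $\varepsilon$-separated $s$-tuples in $\X$. This proves \eqref{eq:moments}. Finally, \eqref{eq:FG} holds because $W$, $1/W$, $\nabla W$, $\g$ and $\g^{-1}$ are bounded on $\X$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}
Suppose that $E_k\le1$ and put $f=J'_{\mu^k}$, which is bounded in $C^3$. For $u\in[0,1]$, let $\mu(u)=\sum_i\omega_i(u)\delta_{x_i(u)}$ result from one step with step sizes $(u\alpha,u\beta)$. For small $\bar\alpha$, the geodesics exist and stay in $\X$. Set
\[
\ell_i=\alpha|f(x_i^k)|+\beta\mathbf 1_{\Xt}(x_i^k)\|\nabla^\g f(x_i^k)\|_{x_i^k}\,,\qquad
A=\alpha\int_\X f^2\dd\mu^k+\beta\int_{\Xt}\|\nabla^\g f\|_x^2\dd\mu^k\,.
\]
The derivative of $J(\mu(u))$ at $0$ is $-A$. The geodesic equation gives $|x_i'|\le C\ell_i$ and $|x_i''|\le C\ell_i^2$. Hence $\omega_i(u)$ and $\omega_i(u)\Psi\delta_{x_i(u)}$ have first derivatives $O(\omega_i^k\ell_i)$ and second derivatives $O(\omega_i^k\ell_i^2)$. Since the mass and $\|y\|$ are bounded,
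\[
\Big|\frac{\mathrm d^2}{\mathrm du^2}J(\mu(u))\Big|\le C\Big(\sum_i\omega_i^k\ell_i\Big)^2+C\sum_i\omega_i^k\ell_i^2\le C\sum_i\omega_i^k\ell_i^2\le C\bar\alpha A\,.
\]
Taking $C\bar\alpha\le1$ gives $E_{k+1}\le E_k-A/2$, and we conclude by induction.\qed

\section{Proof of Theorem~\ref{th:uniform}}\label{app:uniform}
\begin{proposition}\label{prop:grad1}
There is a structural $J_0\in(0,1)$ such that $E\le J_0\kappa^{3/2}$ implies $G\ge c\kappa\min\{E,\kappa^2\}$.
\end{proposition}

This implies the theorem. Indeed, by Lemma~\ref{lem:descent}, the gap decreases by at least $\rho G/2$ at each step. It therefore stays below $J_0\kappa^{\ea}$, and there $\kappa\min\{E,\kappa^2\}\ge\kappa^{\max\{1,3-\ea\}}E$.

\begin{proof}
We may assume that $E>0$.
\step{Decomposition of the gap}
Let $0<r\le r_0$, and put $\theta=r^{-1}\sqrt{E/\kappa}$ and $m_j=\nu(B_j(r))$. By \eqref{eq:apriori}, $\sqrt S\le C\theta r$. The far region $\X^{\rm far}=\X\setminus\bigcup_jB_j(r)$ thus has mass at most $S/r^2\le C\theta^2$. Together with \eqref{eq:moments} and $\sqrt E\le\theta$, this gives $|m_j-a_j^\star|\le C(\theta+\theta^2)$. So there is a structural $\theta_0\in(0,1)$ such that $|1-a_j^\star/m_j|\le C\theta\le\frac12$ whenever $\theta\le\theta_0$. Our choices of $r$ will satisfy this condition.

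Define $T_j=\int_{B_j(r)}(F-F(x_j^\star))\dd\nu$. We have
\begin{align*}
E\le\kappa\int U\dd\nu+\|\Res\|^2&=\int F\dd(\nu-\nu^\star)\\
&=\int_{\X^{\rm far}}F\dd\nu+\sum_j\Big(1-\frac{a_j^\star}{m_j}\Big)\int_{B_j(r)}F\dd\nu+\sum_j\frac{a_j^\star}{m_j}T_j\,.
\end{align*}
The Cauchy-Schwarz inequality and \eqref{eq:FG} yield
\begin{equation}\label{eq:master}
E\le C\theta\sqrt G+2\sum_j\max\{T_j,0\}\,.
\end{equation}
Below, $z=x-x_j^\star$. Recall that $B_j(r_0)\subset\Xt$.

\step{Case $E\le c_1\kappa^2$}
Take $r=r_0$, so that $\theta\le\sqrt{c_1}/r_0$. By \eqref{eq:radial} and Taylor's formula for $\ip{\varphi_x}{\Res}$,
\[
F(x)-F(x_j^\star)\le z\cdot\nabla F(x)+C\sqrt E\,|z|^2\qquad\text{on }B_j(r_0)\,.
\]
Therefore $T_j\le C\sqrt{GS}+C\sqrt E\,S\le C\theta\sqrt G+C\sqrt{c_1}E$. Fix a structural $c_1>0$ so small that $\theta\le\theta_0$ and that the last term contributes at most $E/2$ to \eqref{eq:master}. Then $E\le C\sqrt{GE/\kappa}$, that is, $G\ge c\kappa E$.

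\step{Case $E>c_1\kappa^2$}
Now $\|F\|_{C^3}\le C\sqrt E$ and $\sqrt E+S\le CE/\kappa$. We first estimate $\nabla F(x_j^\star)$ by integrating
\[
\nabla F(x)=\nabla F(x_j^\star)+\nabla^2F(x_j^\star)z+O(\sqrt E\,|z|^2)
\]
over the larger ball $B_j(r_0)$, whose mass is at least $m_j\ge c$. By \eqref{eq:moments} and \eqref{eq:FG},
\begin{equation}\label{eq:gradatom}
|\nabla F(x_j^\star)|\le C\sqrt G+CE^{3/2}/\kappa\,.
\end{equation}
On the smaller ball $B_j(r)$, the trapezoidal rule gives
\[
F(x)-F(x_j^\star)=\tfrac12z\cdot\big(\nabla F(x)+\nabla F(x_j^\star)\big)+O(\sqrt E\,|z|^3)\,.
\]
We have $\int_{B_j(r)}|z|\dd\nu\le C\sqrt S\le C\theta r$ and $\int_{B_j(r)}|z|^3\dd\nu\le rS$. With \eqref{eq:gradatom} and $r,\theta\le1$, we obtain $T_j\le C\theta\sqrt G+CrE^{3/2}/\kappa$. Thus \eqref{eq:master} becomes
\[
E\le C\theta\sqrt G+C_1\,rE^{3/2}/\kappa\,,
\]
with $C_1$ structural. Choose $r=c_2\kappa/\sqrt E$, where $c_2=\min\{r_0\sqrt{c_1},1/(2C_1)\}$. Then $r\le r_0$, the last term is at most $E/2$, and $\theta=E/(c_2\kappa^{3/2})$. This is at most $\theta_0$ if $J_0=c_2\theta_0$. We are left with $E\le CE\kappa^{-3/2}\sqrt G$, that is, $G\ge c\kappa^3$.
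\end{proof}

\section{Proof of Theorem~\ref{th:fixedp}}\label{app:fixedp}
\paragraph{Roadmap of the proof}
The main step is the following inequality, in which $\kappa$ does not appear.

\begin{proposition}\label{prop:grad2}
For every $p$, there is $J_p\in(0,1]$, depending only on $p,d,\tau,\X,\Xt,s,\varepsilon$, such that $G\ge E^2$ for every measure with at most $p$ particles and $E\le J_p$.
\end{proposition}

We first show that the residual of a cluster of particles is governed by finitely many polynomial moments. These moments involve only the relative positions and weights within the cluster, and not $\kappa$, $y$ or the location of the atom. Curve selection then provides a short direction that dilates the moments of all clusters at a common rate while moving every nearby particle radially. Along this direction, both terms of the gap increase, whatever their relative size.

\subsection{Finitely many moments control a cluster}
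For $z=(t,v)\in\R^{2d}$, define real polynomials $P_n(z)$, $n\in\mathbb N^d$, by
\[
\exp\Big(-\mathrm i\,t\cdot\xi-\tfrac12\sum_lv_l\xi_l^2\Big)=\sum_nP_n(z)(-\mathrm i\xi)^n\,.
\]
For a finitely supported signed measure $\varsigma$ on $\R^{2d}$, let $M_n(\varsigma)=\int P_n\dd\varsigma$.

\begin{lemma}\label{lem:taylor}
For every $m$, there are $N\in\mathbb N$ and $\varrho_0,C>0$, depending only on $m,d,\tau,\X$, with the following property. Write $M(\varsigma)=(M_n(\varsigma))_{|n|\le N}$. If $x\in\X$ and $\varsigma$ has at most $m$ atoms, all in $B(0,\varrho)$ with $\varrho\le\varrho_0$, then
\[
\Big\|\int\varphi_{x+z}\dd\varsigma(z)-\sum_{|n|\le N}M_n(\varsigma)\,\partial_t^n\varphi_x\Big\|\le C\sqrt\varrho\,|M(\varsigma)|\,.
\]
In particular, $\|\int\varphi_{x+z}\dd\varsigma(z)\|\le C|M(\varsigma)|$.
\end{lemma}
\begin{proof}
Constants may depend on $m$ in this proof. We take $\varrho_0\le1$ so small that $\varphi_{x+z}$ is defined.
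\step{A differential equation}
If $Q$ is a quadratic polynomial in one variable, then $(e^Q)^{(j)}=h_j(Q',Q'')e^Q$. Here $h_j(A,B)$ is a universal polynomial, homogeneous of degree $j$ when $A$ has weight $1$ and $B$ has weight $2$. The vectors $(h_j(A_i,B_i))_{i\le m}$, $j\ge0$, generate a submodule of $\R[A_1,B_1,\dots,A_m,B_m]^m$. By Hilbert's basis theorem, finitely many of them generate it. Hence there are $N$ and polynomials $c_0,\dots,c_N$ in these $2m$ variables such that
\[
h_{N+1}(A_i,B_i)=\sum_{j\le N}c_j\,h_j(A_i,B_i)\qquad\text{for all }i\le m\,.
\]
Taking homogeneous components, we may assume that $c_j$ is homogeneous of weighted degree $N+1-j$.

Fix a unit vector $e\in\R^d$. For $z=(t,v)$, let $Q_z(r)=-\mathrm ir\,t\cdot e-\frac12r^2\sum_lv_le_l^2$, and set $H(r)=\int e^{Q_z(r)}\dd\varsigma(z)$. Substitute $A_i=Q_{z_i}'(r)$ and $B_i=Q_{z_i}''$, where the $z_i$ are the atoms of $\varsigma$, padded with zeros if necessary. This gives
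\[
H^{(N+1)}(r)=\sum_{j\le N}c_j(r)H^{(j)}(r)\,.
\]
\step{Control of the remainder}
Fix $r_1\ge0$ and put $\ell=\sqrt\varrho\,(1+r_1)$. On $[0,r_1]$ we have $|A_i|\le\ell$ and $|B_i|\le\ell^2$, so $|c_j(r)|\le C\ell^{N+1-j}$. The vector $Y=((1+\ell)^{-j}H^{(j)})_{j\le N}$ therefore satisfies
\[
|Y'|\le C(1+\ell)|Y|\,,\qquad|H^{(N+1)}|\le C\ell(1+\ell)^N|Y|\,,\qquad|Y(0)|\le C|M(\varsigma)|\,.
\]
By Gr\"onwall's lemma and Taylor's formula, with $\xi=r_1e$,
\[
\Big|H(r_1)-\sum_{|n|\le N}M_n(\varsigma)(-\mathrm i\xi)^n\Big|\le C\sqrt\varrho\,e^{C|\xi|+C\sqrt\varrho|\xi|^2}|M(\varsigma)|\,.
\]
The difference on the left, multiplied by $\hat\varphi_x(\xi)$, is the Fourier transform of the function to be bounded. Since $|\hat\varphi_x(\xi)|^2e^{\tau^2|\xi|^2/2}\le e^{-\tau^2|\xi|^2/2}$, the claim follows by integration if $\varrho_0$ is small.
\end{proof}

\subsection{Construction of a direction}
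Take $N$ from Lemma~\ref{lem:taylor} with $m=2p+1$. Fix a partition $I_0,I_1,\dots,I_s$ of $\{1,\dots,p\}$, with $I_0$ possibly empty. Fix also $\bar b\in[0,\infty)^p$ such that $\bar b_i=0$ on $I_0$ and $\sum_{i\in I_j}\bar b_i=1$ for $j\ge1$. For $b\in\R^p$ and $z=(z_i)_{i\notin I_0}$ with $z_i\in\R^{2d}$, set
\[
\varsigma^j(b,z)=\sum_{i\in I_j}b_i\delta_{z_i}-\delta_0\,,\qquad M^j(b,z)=M(\varsigma^j(b,z))\qquad(1\le j\le s)\,.
\]
The maps $M^j$ are polynomial and vanish at $(\bar b,0)$. Given $\sigma\in\R^p$ and $\zeta=(\zeta_i)_{i\notin I_0}$, a dot denotes the derivative in the direction $\dot b_i=\sigma_ib_i$, $\dot z_i=\zeta_i$.

\begin{lemma}\label{lem:direction}
Let $\theta>0$. For every $(b,z)$ close enough to $(\bar b,0)$ with all $b_i>0$, there are a direction $(\sigma,\zeta)$ and numbers $L,L_i\ge1$ such that
\begin{enumerate}
\item $\sum_ib_i\sigma_i^2+\sum_{i\notin I_0}b_i|\zeta_i|^2\le\theta^2$;
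\item $\sigma_i=L$ for $i\in I_0$, while $\sigma_i\ge-\theta$ and $|\zeta_i-L_iz_i|\le\theta|z_i|$ for $i\notin I_0$;
\item $|\dot M^j-LM^j|\le\theta|M^j|$ for $1\le j\le s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the set of points $(b,z)$, with all $b_i>0$, at which no such choice exists. It is semialgebraic by the Tarski-Seidenberg theorem. Suppose that $(\bar b,0)$ lies in its closure. The curve selection lemma \cite[Proposition 8.1.13]{BCR} states that any point in the closure of a semialgebraic set is the value at $0$ of a real analytic curve that lies in the set for small $u>0$. Let $(b(u),z(u))$ be such a curve for $\mathcal B$ and $(\bar b,0)$.

If $f\not\equiv0$ is a vector-valued analytic function with order of vanishing $\operatorname{ord}f$ at $0$, then
\begin{equation}\label{eq:ord}
uf'(u)=(\operatorname{ord}f)f(u)+o(|f(u)|)\qquad(u\to0)\,.
\end{equation}
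We assign order $1$ to the zero function, for which \eqref{eq:ord} holds with no error. Let $n_j\ge1$ be the order of $M^j(b(u),z(u))$, and let $L=\max_jn_j$. Put $\sigma_i=L$ for $i\in I_0$. For $i\in I_j$ with $j\ge1$, put
\[
\sigma_i=\frac L{n_j}\,\frac{ub_i'(u)}{b_i(u)}\,,\qquad\zeta_i=\frac L{n_j}\,uz_i'(u)\,,\qquad L_i=\frac L{n_j}\operatorname{ord}z_i\ge1\,.
\]
By \eqref{eq:ord}, $\sigma_i\to(L/n_j)\operatorname{ord}b_i\ge0$, and item 2 holds for small $u$. Since $M^j$ depends only on the variables indexed by $I_j$, we have $\dot M^j=(L/n_j)\,u\frac{\mathrm d}{\mathrm du}M^j$, so item 3 holds for small $u$ as well. Finally, $\zeta_i\to0$, each $\sigma_i$ is bounded, and $\sigma_i\to0$ whenever $\bar b_i>0$. This gives item 1 for small $u$. The curve thus lies outside $\mathcal B$ for small $u>0$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:grad2}}
Suppose that the statement fails. Then there is a sequence of problems $(\kappa,y,\mu^\star)$ satisfying Assumption~\ref{as} with the same parameters, and a sequence of measures $\mu$, such that $E\to0$ and $G<E^2$. We omit the index of the sequence. After splitting particles if necessary, each $\mu$ has exactly $p$ particles, all of positive weight.

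\step{The limiting configuration}
Along a subsequence, $(a_j^\star,x_j^\star)\to(\bar a_j^\star,\bar x_j^\star)$ and $(a_i,x_i)\to(\bar a_i,\bar x_i)$. The $\bar x_j^\star$ are distinct and $\bar a_j^\star>0$. As $\Res\to0$, Lemma~\ref{lem:indep} gives $\sum_i\bar a_i\delta_{\bar x_i}=\sum_j\bar a_j^\star\delta_{\bar x_j^\star}$. Let $I_j=\{i:\bar x_i=\bar x_j^\star\}$ for $j\ge1$, and let $I_0$ contain the other indices. Set
\[
b_i=a_i/a_j^\star\,,\quad z_i=x_i-x_j^\star\quad(i\in I_j,\ j\ge1)\,,\qquad b_i=a_i\quad(i\in I_0)\,.
\]
Then $(b,z)\to(\bar b,0)$, with $\bar b$ as in the previous subsection. In the rest of this proof, constants may depend on $p$ and on the limiting configuration, and all estimates hold far enough along the sequence.

\step{Clusters do not cancel each other}
Write
\[
\Res=\sum_{j=1}^sa_j^\star\Res_j+\sum_{i\in I_0}b_i\varphi_{x_i}\,,\qquad\Res_j=\int\varphi_{x_j^\star+z'}\dd\varsigma^j(z')\,,\qquad Z=\sum_{j=1}^s|M^j|+\sum_{i\in I_0}b_i\,.
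\]
By Lemma~\ref{lem:taylor} and continuity,
\[
\Res=\sum_{j=1}^s\bar a_j^\star\sum_{|n|\le N}M_n^j\,\partial_t^n\varphi_{\bar x_j^\star}+\sum_{i\in I_0}b_i\varphi_{\bar x_i}+o(Z)\,.
\]
The points $\bar x_i$ with $i\in I_0$ differ from the $\bar x_j^\star$. When several of them coincide, their coefficients are positive and add up. Lemma~\ref{lem:indep} therefore gives $\|\Res\|\ge cZ$.

\step{Both terms of the gap increase}
Fix a small $\theta>0$; the constants below do not depend on it. Take the direction of Lemma~\ref{lem:direction}, with $\zeta_i=0$ for $i\in I_0$. The vector $\dot\Res_j-L\Res_j$ is the limit, as $u\to0$, of $\int\varphi_{x_j^\star+z'}\dd\varsigma_u(z')$, where
\[
\varsigma_u=u^{-1}\big(\varsigma^j(b+u\dot b,z+u\dot z)-\varsigma^j(b,z)\big)-L\varsigma^j(b,z)\,.
\]
This measure has at most $2p+1$ atoms, which lie in $B(0,\varrho_0)$ for small $u$. Lemma~\ref{lem:taylor} gives $\|\dot\Res_j-L\Res_j\|\le C|\dot M^j-LM^j|\le C\theta|M^j|$. Since $\sigma_i=L$ on $I_0$, we get $\|\dot\Res-L\Res\|\le C\theta Z\le C\theta\|\Res\|$. For small $\theta$, it follows that
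\[
\ip{\Res}{\dot\Res}\ge(L-C\theta)\|\Res\|^2\ge\tfrac12\|\Res\|^2\,.
\]
For $i\notin I_0$, item 2 of Lemma~\ref{lem:direction} and \eqref{eq:radial} give
\[
\sigma_iU(x_i)+\zeta_i\cdot\nabla U(x_i)\ge\big(\tfrac32L_i-C\theta\big)U(x_i)\ge U(x_i)\,.
\]
For $i\in I_0$, the left side equals $LU(x_i)\ge U(x_i)$. Consequently,
\[
\sum_ia_i\big(\sigma_iF(x_i)+\zeta_i\cdot\nabla F(x_i)\big)=\kappa\sum_ia_i\big(\sigma_iU(x_i)+\zeta_i\cdot\nabla U(x_i)\big)+\ip{\Res}{\dot\Res}\ge E\,.
\]
The particles with $i\notin I_0$ lie in $\Xt$. By the Cauchy-Schwarz inequality, item 1 and \eqref{eq:FG}, the left side is at most $C\theta\sqrt G$. For $C\theta\le1$, this contradicts $G<E^2$.\qed

\subsection{Assembling the bounds}
Let $E\le J_p$. If $E>J_0\kappa^{3/2}$, then $E^2\ge J_0^2\kappa^3$. Otherwise Proposition~\ref{prop:grad1} applies. In both cases, Proposition~\ref{prop:grad2} leads to $G\ge c(E^2+\kappa\min\{E,\kappa^2\})$, with $c$ structural. By Lemma~\ref{lem:descent},
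\begin{equation}\label{eq:rec}
E_{k+1}\le E_k-R_1\rho\big(E_k^2+\kappa\min\{E_k,\kappa^2\}\big)\,.
\end{equation}
As long as the gap is positive, this implies $1/E_{k+1}\ge1/E_k+R_1\rho$, which is the first bound in \eqref{eq:fp1}. The second follows from $E^2+\kappa\min\{E,\kappa^2\}\ge\kappa^{3/2}E$.

Let $K=\lceil(R_1\rho\kappa^{3/2})^{-1}\rceil$. The first bound gives $E_{1+K}\le\kappa^{3/2}$. While $E_k>\kappa^2$, each step removes at least $R_1\rho\kappa^3$, so $E_{1+2K}\le\kappa^2$. From then on, \eqref{eq:rec} gives $E_{k+1}\le(1-R_1\rho\kappa)E_k$, which proves \eqref{eq:fp2}.\qed

\section{Proof of Proposition~\ref{prop:stat}}\label{app:stat}
Let $\vartheta=(\omega_j,x_j)_{j\le s}$ and $\Phi(\vartheta)=\sum_j\omega_j\Psi\delta_{x_j}$, and let $\vartheta^0$ correspond to $\mu^0$. By Lemma~\ref{lem:indep}, the differential $\Phi'(\vartheta^0)$ is injective. Let $\mathbf 1$ be the vector with entries $1$ on the weights and $0$ on the positions. The implicit function theorem applies at $(\vartheta,y,\kappa)=(\vartheta^0,\Psi\mu^0,0)$ to the equation
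\[
\Phi'(\vartheta)^*\big(y-\Phi(\vartheta)\big)=\kappa\mathbf 1\,.
\]
For $\gamma_0\le1$ and small $\kappa$, it provides a solution $\vartheta=\vartheta^0+O(\kappa)$; constants depend on $\mu^0$ in this proof. Let $\mu^\star$ be the associated measure. The equation says that $\eta^\star(x_j^\star)=1$ and $\nabla\eta^\star(x_j^\star)=0$.

The projection of $q$ onto the range of $\Phi'(\vartheta)$ is $\Phi'(\Phi'^*\Phi')^{-1}\mathbf 1=q^0+O(\kappa)$. Moreover,
\[
\kappa q=(y-\Psi\mu^0)+\Phi'(\vartheta)(\vartheta^0-\vartheta)+O(\kappa^2)\,,
\]
so the orthogonal component of $q$ has norm at most $\gamma_0+O(\kappa)$. Hence $\|q-q^0\|$ and $\|\eta^\star-\eta^0\|_{C^2}$ are $O(\gamma_0+\kappa)$. For small $\gamma_0$ and $\kappa_0$, the function $1-\eta^\star$ is then uniformly strongly convex on fixed balls around the $x_j^0$, where it attains its minimum $0$ at $x_j^\star$. It is uniformly positive on the rest of $\X$. All items of Assumption~\ref{as} follow with a fixed $\varepsilon$.\qed

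\section{Proofs of the lower bounds}\label{app:lower}
\subsection{Proof of Proposition~\ref{prop:lower}}
\step{Item 1}
By \eqref{eq:apriori}, $\|J'_{\mu^k}\|_{C^3}\le C\kappa$ for all $k$. Thus $\omega_i^k\ge\omega_i^1e^{-C\alpha\kappa k}$. The map $(x,\zeta)\mapsto\exp_x(\zeta)-x$ is smooth and vanishes at $\zeta=0$, so $x\mapsto\exp_x(-\beta\nabla^\g J'_{\mu^k}(x))-x$ is $C\beta\kappa$-Lipschitz on $\Xt$. We take the structural constant $\bar\alpha$ small enough that $C\bar\alpha\le\frac12$ here.

If some particle is frozen at step $k$, it satisfies $D(x_i^k)\ge\varepsilon$. Otherwise no particle has been frozen so far, and mutual distances have shrunk by a factor no smaller than $(1-C\beta\kappa)^k$. Among $s+1$ initially distinct particles, two have the same nearest atom, and for one of them $D$ is at least half their distance. In both cases, $E_k\ge c\kappa S\ge c'e^{-C\max\{\alpha,\beta\}\kappa k}$, with $c'>0$ independent of $k$.

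\step{Item 2}
By Lemma~\ref{lem:exit}, there is a finitely supported $\nu^1\ge0$ on $\X\setminus\Xt$ with $\|\Res\|\le\kappa$. Its mass is bounded by \eqref{eq:mass}, so $E_k\le E_1\le C\kappa$. All particles stay frozen. If $\nu^k(\X)$ is below a small structural constant, then $\|\Res\|\ge\frac12\|\Psi\mu^\star\|\ge c$. Otherwise $\int U\dd\nu^k\ge c$. In both cases $E_k\ge c\kappa$.\qed

\subsection{Proof of Theorem~\ref{th:lower}}
We place two or three mobile particles near $x^0$, at scale $h$, and cancel their residual with frozen particles. The frozen particles are chosen in the zero set of a cubic polynomial $\Pi$. The integral of $\Pi$ over the mobile particles is then almost conserved, and this keeps them from merging.

Throughout, $o(\cdot)$ refers to $\kappa\to0$ with $\ea$ fixed, and is uniform in $k,\alpha,\beta$. Set
\[
\Lambda=\ln^{10}(1/\kappa)\,,\qquad w=\kappa^{2\ea-3}\,,\qquad h^2=\kappa^{2-\ea}\Lambda\,,\qquad m=wh^2\Lambda\,.
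\]
Then $h\Lambda^j\to0$ for every $j$, the same holds for $w$ if $\ea>\frac32$, and
\begin{equation}\label{eq:scales}
\kappa m=\kappa^{\ea}\Lambda^2=w^2h^6/\Lambda\,.
\end{equation}
Let $e=e_1+e_2+e_3$, $t^c=-he$ and $\Pi(t)=(t_1+h)(t_2+h)(t_3+h)$. We identify $t\in\operatorname{span}(e_1,e_2,e_3)$ with the point $(t,v^0)$, and write $g(t)=\varphi_{(t,v^0)}$.

\step{The mobile particles}
Define a probability measure by
\[
\pi=\frac13\sum_{i=1}^3\delta_{\frac32h(3e_i-e)}\quad\text{if }\ea=\tfrac32\,,\qquad
\pi=w\,\delta_{-\frac{3(1-w)}{1-2w}he}+(1-w)\,\delta_{\frac{3w}{1-2w}he}\quad\text{if }\ea>\tfrac32\,.
\]
It is invariant under permutations, is supported in $B(0,10h)$, and satisfies
\begin{equation}\label{eq:pi}
\int t\dd\pi=0\,,\qquad\int|t|^2\dd\pi\le Cwh^2\,,\qquad\int\Pi\dd\pi=h^3=\Pi(0)\,.
\end{equation}
The last identity reads $4\cdot(-\frac12)^2=1$ in the first case, and $w(w-2)^3+(1-w)(1+w)^3=(1-2w)^3$ in the second.

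\step{The frozen particles}
Let $\mathcal C$ be the closed convex cone generated by the $\varphi_x$ with $x=(t,v)\in\X\setminus\Xt$ and $\Pi(t)=0$. Let
\[
\varsigma=\delta_0-(1-m)\pi=m\delta_0+(1-m)(\delta_0-\pi)\,.
\]
We claim that $\int g\dd\varsigma$ is within $O(wh^4)$ of $\mathcal C$.

By \eqref{eq:pi}, the integral of a smooth function against $\delta_0-\pi$ is at most $Cwh^2$ times the supremum of its Hessian on $B(0,10h)$. Expand $g$ to order three at $t^c$. On $B(0,10h)$, the remainder is $O(h^4)$ and its Hessian is $O(h^2)$. Thus
\[
\int g\dd\varsigma=m\,g(t^c)+\sum_{n\in\mathbb N^3,\ 1\le|n|\le3}d_n\,\partial^ng(t^c)+O(wh^4)\,,\qquad d_n=\int\frac{(t-t^c)^n}{n!}\dd\varsigma\,,
\]
and $|d_n|\le C(mh+wh^2)\le Cm/\Lambda$. By \eqref{eq:pi}, $d_{(1,1,1)}=\int\Pi\dd\varsigma=mh^3=O(wh^4)$, so this term joins the remainder. Each of the other $18$ multi-indices has a zero entry. Sharing $m\,g(t^c)$ equally among them, it suffices to prove the following: if $n$ has a zero entry and $|\gamma|\le C/\Lambda$, then the distance from $g(t^c)+\gamma\partial^ng(t^c)$ to $\mathcal C$ is smaller than any power of $\kappa$.

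Suppose for instance that $n_3=0$. Let $(Z_1,Z_2)$ be a standard Gaussian vector, $\varrho=\ln^{-2}(1/\kappa)$, and
\[
X=\big(t^c+\varrho(Z_1e_1+Z_2e_2),\ v^0-\varrho^2(e_1+e_2)\big)\,.
\]
Gaussian convolution and integration by parts give, in terms of Hermite polynomials,
\[
g(t^c)+\gamma\,\partial^ng(t^c)=\mathbb E\Big[\big(1+\gamma\varrho^{-|n|}\mathrm{He}_{n_1}(Z_1)\mathrm{He}_{n_2}(Z_2)\big)\varphi_X\Big]\,.
\]
On the event $|Z|\le\ln(1/\kappa)$, the scalar factor is $1+O(\Lambda^{-1}\ln^9(1/\kappa))$, hence positive. On the same event, $X$ lies in $\Xt$ and has $t_3=-h$, so $\varphi_X\in\mathcal C$ by Lemma~\ref{lem:exit} with $l=1$. The complementary event contributes less than any power of $\kappa$. This proves the claim.

There is thus a finitely supported $\nu_f\ge0$ on $(\X\setminus\Xt)\cap\{\Pi=0\}$ with $\|\int\varphi_x\dd\nu_f-\int g\dd\varsigma\|\le Cwh^4$. Permutations act isometrically on $\LL$ and fix $\int g\dd\varsigma$, so by averaging we may take $\nu_f$ invariant. Since $\|\int g\dd\varsigma\|\le Cm$, its mass is at most $Cm$ by \eqref{eq:mass}. We initialize with $\mu^1=W\nu^1$, where $\nu^1=(1-m)\pi+\nu_f$. By \eqref{eq:scales},
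\begin{equation}\label{eq:E1}
E_k\le E_1\le C\kappa(wh^2+m)+Cw^2h^8\le C\kappa m\,.
\end{equation}
In particular, $E_1\le\kappa^{\ea}\ln^{21}(1/\kappa)$ for small $\kappa$.

\step{An almost conserved quantity}
Let $\pi^k$ be the part of $\nu^k$ carried by the mobile particles. By \eqref{eq:apriori}, \eqref{eq:scales} and \eqref{eq:E1}, at every step $S\le Cm$ and $\|\Res\|\le\sqrt{2E_k}=o(wh^3)$. The mass outside $B(x^0,r_0)$, which includes the frozen mass, is $O(m)$. Hence \eqref{eq:moments} gives
\begin{equation}\label{eq:mob}
|\pi^k(\X)-1|+\Big|\int(x-x^0)\dd\pi^k\Big|+\int|x-x^0|^2\dd\pi^k\le Cm\,.
\end{equation}
Differentiating the kernel in \eqref{eq:heat}, we find
\[
\ip{\varphi_x}{\partial^{(1,1,1)}g(t^c)}=\Pi(t)\,\frac{\ip{\varphi_x}{g(t^c)}}{\prod_{l\le3}(v_l+v_l^0+\tau^2)}=\Pi(t)\,A_0A(x)\,,
\]
where $A_0\ge c$, $A(x^0)=1$ and $\|A\|_{C^2}\le C$. The frozen particles never move, so this function vanishes at them for all $k$, whatever their weights. Pairing with $\Res$ therefore gives
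\begin{equation}\label{eq:pair}
\int\Pi A\dd\pi^k=h^3+o(wh^3)\,.
\end{equation}
Suppose that, at step $k$, every mobile particle has mass at least $cw$. By \eqref{eq:mob}, these particles lie in $B(x^0,Ch\sqrt\Lambda)$. The function $\Pi(A-1)$ vanishes at $x^0$, has gradient $O(h^3)$ there, and has Hessian $O(h^2\Lambda)$ on this ball. By \eqref{eq:mob}, its integral against $\pi^k$ is $O(mh^2\Lambda)=o(wh^3)$. Again by \eqref{eq:mob}, the affine part $h^3+h^2(t_1+t_2+t_3)$ of $\Pi$ has integral $h^3+o(wh^3)$. So \eqref{eq:pair} becomes
\begin{equation}\label{eq:conserved}
\int\big[h(t_1t_2+t_1t_3+t_2t_3)+t_1t_2t_3\big]\dd\pi^k=o(wh^3)\,.
\end{equation}

We use two further facts. By \eqref{eq:apriori}, one step moves a particle by $O(\kappa+\sqrt{E_1})=o(h)$. Moreover, the permutations preserve $y$, $\g$ and $\Xt$, so the update commutes with them and the symmetries of the initial particles persist.

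\step{Case $\ea=\frac32$}
Here $w=1$. The three mobile particles have equal masses, which are $\frac13+O(m)$ by \eqref{eq:mob}. Thus \eqref{eq:conserved} holds for all $k$. By symmetry, the first three coordinates of the $i$th mean have the form $\ell_kh(3e_i-e)+\sigma_ke$ for real numbers $\ell_k,\sigma_k$. By \eqref{eq:mob}, $\ell_k=O(\sqrt\Lambda)$ and $\sigma_k=O(m)$. The shift $\sigma_ke$ changes the integrand of \eqref{eq:conserved} by $O(mh^2\Lambda)=o(h^3)$, and we obtain
\[
2\ell_k^3-3\ell_k^2=o(1)\,.
\]
So $\ell_k$ is always within $o(1)$ of $\{0,\frac32\}$. Since $\ell_1=\frac32$ and $\ell_{k+1}-\ell_k=o(1)$, it stays near $\frac32$ for all $k$. Hence $E_k\ge c\kappa h^2=c\kappa^{3/2}\Lambda\ge\kappa^{3/2}$.

\step{Case $\ea>\frac32$}
Let $(\omega^k,x^k)$ be the light mobile particle, so that $cw\le\omega^1\le Cw$. We have $|\sqrt{\omega^{k+1}}-\sqrt{\omega^k}|\le C\alpha\sqrt{\omega^k}\,|J'_{\mu^k}(x^k)|$, and Lemma~\ref{lem:descent} gives $\sum_k\alpha\,\omega^kJ'_{\mu^k}(x^k)^2\le2E_1$. For $k\le\kappa^{\ea-3}/(\alpha\ln^{21}(1/\kappa))$, the Cauchy-Schwarz inequality, \eqref{eq:scales} and \eqref{eq:E1} yield
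\[
\big|\sqrt{\omega^k}-\sqrt{\omega^1}\big|^2\le C\alpha kE_1\le Cw/\ln(1/\kappa)\,.
\]
In this range, the light particle has mass between $cw$ and $Cw$, and the heavy one has mass $1+o(1)$. So \eqref{eq:conserved} holds. By the bound on the first moment in \eqref{eq:mob}, the heavy particle is within $O(wh\sqrt\Lambda)$ of $x^0$. It contributes $O(w^2h^3\Lambda)=o(wh^3)$ to \eqref{eq:conserved}. By symmetry, the light particle has $t_1=t_2=t_3=\ell_kh$ for some real $\ell_k$, and therefore
\[
3\ell_k^2+\ell_k^3=o(1)\,.
\]
Since $\ell_1=-3+o(1)$ and $\ell_{k+1}-\ell_k=o(1)$, we get $\ell_k=-3+o(1)$ throughout the range. Hence $E_k\ge c\kappa wh^2=c\kappa^{\ea}\Lambda\ge\kappa^{\ea}$.\qed

\subsection{Proof of Corollary~\ref{cor}}
Sufficiency follows from Theorem~\ref{th:uniform}. Conversely, let $(\ea,\eb)$ be admissible, and consider the problems \eqref{eq:example} as $\kappa\to0$, with fixed step sizes. The trapped trajectories of Theorem~\ref{th:lower} exclude $\ea<\frac32$. Adding to $\mu^\star$ a particle of very small weight, item 1 of Proposition~\ref{prop:lower} shows that $\kappa^{\eb}=O(\kappa)$, so $\eb\ge1$.

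Finally, suppose that $\frac32\le\ea<\ea'<2$. For small $\kappa$, the initialization of Theorem~\ref{th:lower} with exponent $\ea'$ satisfies $E_1\le c\kappa^{\ea}$. At $k=\lfloor\kappa^{\ea'-3}/(\alpha\ln^{21}(1/\kappa))\rfloor$, admissibility gives
\[
\ln^{-21}(1/\kappa)\le E_k/E_1\le Ce^{-c\kappa^{\eb}k}\,.
\]
This forces $\eb\ge3-\ea'$. Letting $\ea'$ decrease to $\ea$ completes the proof.\qed

\end{document}
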